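# ResNet-type Convolutional Neural Networks Are Not Sums of Their Blocks: Lower Bounds with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal rates for ResNet-type convolutional neural networks (CNNs) have been derived by emulating block-sparse networks, that is, sums of small networks. We prove that such sums suffer from a curse of dimensionality which the CNNs avoid. To approximate Lipschitz generalized additive functions of $D$ variables within $\varepsilon$, a ResNet-type CNN needs $O(\varepsilon^{-1})$ blocks of constant size. A sum of constant-size blocks needs $\Omega(\varepsilon^{-D/2})$, whatever its weights. The bound also holds for mixtures of splines, oblique trees of bounded depth, Gaussians and chirps. With $D-q$ in place of $D$, it holds for sums of arbitrary functions of $q$ polynomial features. We assume no Riesz condition, no coefficient bound and no limit on the size of the dictionary. The key is a sharp inequality: on a suitable lattice of frequencies, a sum of $M$ such terms has Fourier coefficients that behave like a sparse vector, however much the terms cancel.

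## 1. Introduction

A central aim of the statistical theory of deep learning is to identify what deep networks can do that classical methods cannot. Many optimality proofs work in the opposite direction. They expand the target as a sum of simple terms and let the network imitate each term. Oono and Suzuki (2019) made this scheme systematic for ResNet-type CNNs. They showed that a *block-sparse* fully-connected neural network (FNN), a sum of $M$ small networks, is realized by a narrow CNN with $M$ residual blocks. They closed by asking when the CNNs can have better rates than the FNNs. A related empirical thesis is that residual networks behave like ensembles of shallow ones (Veit et al., 2016).

For a fixed input dimension, a narrow CNN is itself a general FNN with the same order of parameters. The meaningful comparison is therefore with block-sparse FNNs and, more broadly, with sums of adaptively chosen simple terms. Compositional functions are the natural candidates for a separation, but a proof faces two obstacles.

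The first is that counting does not help. The usual lower bounds for nonlinear approximation compare the entropy of the target class with the number of parameters. A compositional class has small entropy, which is exactly why it can be learned at a fast rate.

The second is cancellation. It is easy to find a target that is almost orthogonal to each single term. But terms with huge coefficients can nearly cancel and leave something that resembles none of them. For general dictionaries, existing arguments exclude this by assumption.

In this paper, we remove both obstacles for a wide family of terms. We attach to a function $g$ a matrix whose rows are the Fourier coefficients of the derivatives of $x^\alpha g$. A simple term gives a matrix of small rank. Rank is subadditive and ignores the size of coefficients, so a short sum also gives small rank. We then turn this algebraic fact into an $L^2$ inequality.

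Our contributions are the following.

- We bound the $\ell_1$ norm of the Fourier coefficients of a sum of $M$ simple terms on a lattice by its $L^2$ norm. The bound does not depend on the parameters of the terms (Theorem 1).
- We determine, up to a factor independent of $m$, how many terms are needed to approximate $\cos\big(m\sum_i\sin(2\pi mx_i)\big)$ (Theorem 2).
- On generalized additive classes, the approximation and estimation exponents of such sums are $O(1/D)$ (Theorem 3, Corollaries 1 and 2). ResNet-type CNNs attain the one-dimensional minimax rate up to logarithms (Theorem 4).
- For blocks too large for these results, the curse persists under a polynomial bound on the coefficients (Theorem 5).

## 2. Related Work

Table 1 lists methods that are known to be inferior to deep networks on some target class.

**Table 1.** Lower bounds against competitors of deep networks.

| Work | Competitor | Main restriction |
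|---|---|---|
| Suzuki (2019); Imaizumi & Fukumizu (2019) | linear estimators | linear in the responses |
| Schmidt-Hieber (2020) | wavelet series | fixed basis |
| Giordano et al. (2022) | Gaussian process regression | Gaussian prior |
| Eldan & Shamir (2016); Venturi et al. (2022) | sums of ridge functions | special heavy-tailed input law |
| Daniely (2017) | sums of ridge functions | bounded weights |
| Elbrächter & Petersen (2026) | normalized dictionaries | lower Riesz bound |
| This paper | sums of atoms (Definition 3) | algebraic form of the atoms |

The closest work in aim is that of Elbrächter and Petersen (2026). They exhibit classes on which ReLU networks reach the rate allowed by metric entropy, while every normalized dictionary with a lower Riesz bound has a smaller exponent. A lower Riesz bound forbids cancellation, and it fails for continuously parametrized families such as network blocks. We treat these redundant families on a standard statistical model. Neither result contains the other, since their dictionaries need not have our algebraic form.

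Depth separation theorems with unrestricted weights, such as that of Eldan and Shamir (2016), use the fact that a ridge function has its spectrum on a line. This fails for a localized bump or the indicator of a simplex. To our knowledge, no bound like Theorem 3 was known even for signed sums of such indicators. Our hard function is the real part of a product of oscillating univariate factors, a structure also used by Venturi et al. (2022). Counting linear pieces along a line (Telgarsky, 2016) allows unrestricted weights too, but gives an exponent that does not depend on $D$.

Our rank is a version of the dimension of *shifted partial derivatives*, which Kayal (2012) introduced for exact lower bounds in algebraic complexity. The dimension count and the use of complex powers in Lemma 1 go back to Bernstein (1972). Bounding approximate rank by the nuclear norm is standard (Lee & Shraibman, 2009), and our frequency lattice is the one behind the Dirac comb of Donoho and Stark (1989). The new step is Lemma 2, which converts this rank into an $L^2$ inequality.

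On the side of upper bounds, Horowitz and Mammen (2007) obtained the one-dimensional rate for generalized additive models. Schmidt-Hieber (2020) and Kohler and Langer (2021) obtained it with deep FNNs. Theorem 4 is a direct adaptation to the architecture of Oono and Suzuki, included to complete the comparison.

## 3. Problem Setting

Let $D\ge2$ and let $\mu$ be the uniform probability measure on $[-1,1]^D$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. For $j\in\mathbb Z^D$, put $e_j(x)=e^{\mathrm i\pi j\cdot x}$ and $\hat g(j)=\langle g,e_j\rangle$. The $e_j$ form an orthonormal basis.

### 3.1 Empirical Risk Minimization

We observe $N$ independent copies of $(X,Y)$, where $X\sim\mu$ and $Y=f^\circ(X)+\xi$. The noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\|f^\circ\|_\infty\le1$. The estimation error of an estimator $\hat f_N$ is $\mathbb E\|\hat f_N-f^\circ\|^2$. The *ERM estimator* of a class $\mathcal F$ minimizes the empirical squared error over $\{f\in\mathcal F:\|f\|_\infty\le1\}$.

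### 3.2 Convolutional Neural Networks

We use the architectures of Oono and Suzuki (2019). A convolutional layer with $C$ channels and filter size $K$ maps $z=(z_1,\dots,z_D)\in(\mathbb R^C)^D$ to
$$\Big(\mathrm{ReLU}\Big(\sum_{k=1}^Kw_kz_{i+k-1}-b\Big)\Big)_{i=1}^D ,$$
where $w_k\in\mathbb R^{C\times C}$, $b\in\mathbb R^C$, and $z_i=0$ for $i>D$.

**Definition 1 (ResNet-type CNNs).** The input is placed in the first channel, and the other channels are zero. Each of $M$ residual blocks adds to its input the result of $L$ convolutional layers. An affine functional gives the output. We write $\mathcal F^{(\mathrm{CNN})}_{M,L,C,K,B^{(\mathrm{conv})},B^{(\mathrm{fc})}}$ for the functions obtained when the convolutional parameters are bounded by $B^{(\mathrm{conv})}$ and those of the functional by $B^{(\mathrm{fc})}$.

### 3.3 Block-sparse Networks and Sums of Atoms

**Definition 2 (Block-sparse FNNs).** The class $\mathcal F^{(\mathrm{FNN})}_{M,L,C}$ consists of the functions $\sum_{i=1}^Mw_i^\top\mathrm{FC}_i(x)-b$, where each block $\mathrm{FC}_i$ has $L$ fully-connected ReLU layers of width $C$. We impose no bound on the parameters.

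**Definition 3 (Atoms).** Let $s\ge1$ and $0\le q\le D$ be integers. An *atom of type $(s,q)$* is a function
$$\varphi(x)=\mathbf 1_\Omega(x)\,p(x)\,e^{w(x)}\,\rho\big(y_1(x),\dots,y_q(x)\big)$$
with the following ingredients.

- $\Omega=\{x\in(-1,1)^D:Q_1(x)>0,\dots,Q_l(x)>0\}$, where $l\ge0$ and the $Q_i$ are real polynomials whose degrees sum to at most $s$.
- $p,w$ are complex polynomials and $y_1,\dots,y_q$ are real polynomials, all of degree at most $s$.
- $\rho:\mathbb R^q\to\mathbb C$ is any locally bounded Borel function (a constant if $q=0$).

We write $\Sigma_M(s,q)$ for the functions that are almost everywhere equal to a sum of $M$ atoms. All ingredients may differ between the terms.

The case $q=0$ contains polynomials on polytopes, hence the pieces of splines, finite elements and oblique trees. It also contains plane waves, Gaussians with any covariance, and chirps. The case $q=1$ contains ridge and radial functions with arbitrary profiles. Network blocks fit in two ways.

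**Proposition 1.** (a) If $C\le D$, then $\mathcal F^{(\mathrm{FNN})}_{M,L,C}\subset\Sigma_M(1,C)$ for every $L$.

(b) For all $C$ and $L$, we have $\mathcal F^{(\mathrm{FNN})}_{M,L,C}\subset\Sigma_{MP}(CL,0)$, where $P=\min\{2^{CL},(C+1)^{DL}\}$.

## 4. Main Theorems

All proofs are given in the appendix.

### 4.1 A Sparsity Inequality

For an integer $m\ge1$, let $\Gamma_m=\{mr:r\in\mathbb Z^D,\ \|r\|_\infty\le m\}$.

**Theorem 1.** For all $m,M\ge1$ and all $g\in\Sigma_M(s,q)$,
$$\Big(\sum_{j\in\Gamma_m}|\hat g(j)|\Big)^2\le\big(10^7D^2(s+D)\big)^D\,M\,m^q\,\|g\|^2 .$$

For $q=0$, this is, up to the constant, the bound that Cauchy–Schwarz gives for a sum of $M$ basis functions $e_j$. The right side involves only the norm of the sum, not the norms of its terms. The factor $Mm^q$ has the right order for $M\le m^{D-q}$, because one atom can carry $(2m+1)^q$ frequencies of $\Gamma_m$.

### 4.2 Approximation

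Define
$$f_m(x)=\cos\Big(m\sum_{i=1}^D\sin(2\pi mx_i)\Big),\qquad\Lambda=10^{13}D^3(s+D).$$

**Theorem 2.** If $1\le M\le\Lambda^{-D}m^{D-q}$, then $\|f_m-g\|\ge1/3$ for every $g\in\Sigma_M(s,q)$. Conversely, some sum of $(4m+1)^{D-q}$ atoms of type $(1,q)$ is within $\sqrt{2D}\,2^{-m}$ of $f_m$.

Thus, for fixed $D$ and $s$, all these dictionaries together improve on the Fourier series of $f_m$ by at most a constant factor in the number of terms.

The constants are explicit, so the theorem also applies when $D$ grows. If $s$ is polynomial in $D$, $q\le D/2$ and $m=\Lambda^4$, then $f_m$ has a polynomial Lipschitz constant and requires more than $\Lambda^D\ge D^{4D}$ atoms.

## 5. Application

### 5.1 Generalized Additive Class

Let $\beta\ge1$ and $\ell=\lceil\beta\rceil-1$. Let $\mathcal H^\beta$ be the set of $h:[-1,1]\to\mathbb R$ such that $|h^{(i)}|\le1$ for $0\le i\le\ell$ and $|h^{(\ell)}(t)-h^{(\ell)}(t')|\le|t-t'|^{\beta-\ell}$.

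**Definition 4 (Generalized additive class).**
$$\mathcal A^\beta=\Big\{x\mapsto h_0\Big(\frac1D\sum_{i=1}^Dh_i(x_i)\Big):h_0,\dots,h_D\in\mathcal H^\beta\Big\}.$$

From now on, $c>0$ denotes constants that depend only on $D$ and $\beta$.

**Theorem 3.** Let $q<D$. For all $M,s\ge1$ there is $f^\circ\in\mathcal A^\beta$ such that
$$\inf_{g\in\Sigma_M(s,q)}\|f^\circ-g\|\ge c\,(s^DM)^{-\frac{\beta(\beta+1)}{D-q}}.$$

Piecewise Taylor polynomials on a grid, which ignore the additive structure, achieve $O(M^{-\beta/D})$. For $q=0$, no choice of atoms of bounded degree improves this exponent by more than the factor $\beta+1$.

Proposition 1 gives the following for networks.

**Corollary 1.** Let $E$ be the worst-case $L^2$ approximation error of $\mathcal F^{(\mathrm{FNN})}_{M,L,C}$ over $\mathcal A^\beta$.

1. If $C<D$, then $E\ge cM^{-\beta(\beta+1)/(D-C)}$ for every depth $L$.
2. If $(C+1)^L=M^{o(1)}$, then $E\ge M^{-\beta(\beta+1)/D-o(1)}$. For fixed $C$ and $L$, we have $E=\Omega(M^{-\beta(\beta+1)/D})$.
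3. If $CL\le\kappa\log_2M$ for a fixed $\kappa$, then $E\ge M^{-(1+\kappa)\beta(\beta+1)/D-o(1)}$.

The function in Theorem 3 does not depend on $g$. The bound therefore applies to every fitting procedure.

**Corollary 2.** Let $q<D$. Every estimator with values in $\Sigma_M(s,q)$, where $M\le N^\kappa$, satisfies
$$\sup_{f^\circ\in\mathcal A^\beta}\mathbb E\|\hat f_N-f^\circ\|^2\ge c\,(s^DN^\kappa)^{-\frac{2\beta(\beta+1)}{D-q}}.$$

### 5.2 Rates of ResNet-type CNNs

**Theorem 4.** Let $K\in\{2,\dots,D\}$ and $M\ge2$. There are $C$ depending only on $\beta$, $L=O(\log M)$, and norm bounds such that $\mathcal F^{(\mathrm{CNN})}_{(D+1)M,L,C,K,B^{(\mathrm{conv})},B^{(\mathrm{fc})}}$ approximates every $f^\circ\in\mathcal A^\beta$ within $O(M^{-\beta})$ in the sup norm. If $\beta\le2$, we can take $C=5$ and $L=D+2$. For $M\asymp N^{1/(2\beta+1)}$, the ERM estimator satisfies
$$\sup_{f^\circ\in\mathcal A^\beta}\mathbb E\|\hat f_N-f^\circ\|^2=O\big(N^{-\frac{2\beta}{2\beta+1}}\log^3N\big).$$

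This rate is minimax optimal up to logarithms, since $\mathcal A^\beta$ contains $h(x_1)/D$ for all $h\in\mathcal H^\beta$ (Tsybakov, 2009).

Consider $\beta=1$ and blocks of constant size. In series, $M$ blocks achieve the error $O(M^{-1})$. In parallel, the error is $\Omega(M^{-2/D})$, which is worse as soon as $D\ge3$. Similarly, the CNN has estimation error $\tilde O(N^{-2/3})$, whereas any estimator that returns a sum of at most $N$ blocks has error $\Omega(N^{-4/D})$.

## 6. Sums of Large Blocks

Corollary 1 becomes uninformative for blocks that are both wider than $D$ and deep. For such blocks, a standard correlation argument applies, provided that cancellation is limited. It needs no algebraic structure.

**Theorem 5.** Let $n\ge1$ be an integer and $H\ge1$. Let $\Phi$ be a set of real functions in the unit ball of $L^2(\mu)$ that is covered by at most $e^H$ balls of radius $n^{-D/2}$. There is $f^\circ\in\mathcal A^\beta$ such that, for every finite sum $g=\sum_ia_i\varphi_i$ with $\varphi_i\in\Phi$,
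$$\|f^\circ-g\|\le cn^{-\beta^2}\quad\Longrightarrow\quad\sum_i|a_i|\ge cn^{-\beta^2}(n/H)^{D/2}.$$

For example, let $\Phi$ consist of the ReLU networks with values in $[-1,1]$ whose width, depth and logarithmic weight bound are polylogarithmic in $M$. Then $H$ is polylogarithmic in $M$ when $n$ is polynomial in $M$. If $\sum_i|a_i|=O(M^\kappa)$ and $D>2\beta^2$, the worst-case error is at least $M^{-2\kappa\beta^2/(D-2\beta^2)-o(1)}$. The networks that Oono and Suzuki construct for the Hölder class have this form with $\kappa=2$.

## 7. Conclusion

We proved that connecting blocks in series yields rates that sums of small blocks cannot reach, even with unrestricted weights. The same argument separates deep networks from a large family of classical nonlinear methods, by a ratio of exponents that grows linearly with the dimension.

Three questions remain open.

- Theorem 2 is sharp, but we have not determined the exact rate on the whole class. For $\beta=1$, the number of constant-size blocks needed lies between the orders $\varepsilon^{-D/2}$ and $\varepsilon^{-D}$.
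- Our lower bounds concern the sums themselves. They do not cover a further nonlinearity, such as clipping, applied to the output.
- Blocks that are too large for Corollary 1, combined with coefficients too large for Theorem 5, are not covered.

# Appendix

## A. Notation and Classical Tools

For a matrix $T$, we write $\|T\|_{\mathrm{op}}$, $\|T\|_F$ and $\|T\|_*$ for the operator, Frobenius and nuclear norms. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries. We use the following facts.

**(F1) Large sieve** (Montgomery & Vaughan, 1973). If the real numbers $\theta_r$ are $\Delta$-separated modulo $2\pi$, then the matrix $(e^{\mathrm ib\theta_r})_{0\le b<m,\ r}$ has squared operator norm at most $m+2\pi/\Delta$.

**(F2) Van der Corput's lemma** (Stein, 1993, Chapter VIII). If $\phi$ is real and smooth with $|\phi''|\ge\lambda$ on an interval, then the integral of $e^{\mathrm i\phi}$ over that interval has modulus at most $8\lambda^{-1/2}$.

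**(F3) Bessel coefficients.** For $t>0$, we have $e^{\mathrm it\sin\theta}=\sum_{r\in\mathbb Z}J_r(t)e^{\mathrm ir\theta}$, where $J_r(t)$ is real and $|J_r(t)|\le(t/2)^{|r|}/|r|!$.

**(F4) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A real polynomial $Z$ of degree $D$ in independent uniform signs satisfies $(\mathbb E|Z|^p)^{1/p}\le(p-1)^{D/2}(\mathbb EZ^2)^{1/2}$ for $p\ge2$.

## B. Proof of Theorem 1

### B.1 Proof Overview

For $g\in L^1(\mu)$ and $k\ge1$, let $H_k(g)$ be the matrix with entries
$$H_k(g)_{(\alpha,\gamma),\,j}=j^\gamma\,\widehat{x^\alpha g}(j),\qquad|\alpha|\le k,\quad|\gamma|\le k,\quad j\in\mathbb Z^D .$$
It has finitely many rows. Let $R_k(g)$ be its rank. We use two properties.

- $R_k$ is subadditive, because $H_k$ is linear in $g$.
- The set $\{g:R_k(g)\le R\}$ is closed in $L^1(\mu)$, because it is defined by the vanishing of minors.

The matrix has order $k^{2D}$ rows. Lemma 1 shows that an atom has rank only $O(k^{D+q})$. Lemma 2 shows that small rank forces the Fourier coefficients on $\Gamma_m$ to have small $\ell_1$ norm.

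### B.2 The Rank of an Atom

**Lemma 1.** Every atom $\varphi$ of type $(s,q)$ satisfies $R_k(\varphi)\le R^*:=(2k)^q\,\big(4(s+D)k\big)^D$.

*Proof.* Write $y=(y_1,\dots,y_q)$. Smooth functions are dense in $L^1$ of the image of $\mu$ under $y$, and $pe^w$ is bounded on the cube. By closedness, we may assume that $\rho$ is smooth.

Put $Q=Q_1\cdots Q_l\prod_{i=1}^D(1-x_i^2)$. This polynomial has degree at most $s+2D$. It is positive on $\Omega$ and vanishes on $\partial\Omega$. For $\operatorname{Re}\lambda>0$, let $\varphi_\lambda=Q^\lambda\varphi$ on $\Omega$ and $\varphi_\lambda=0$ on $\mathbb R^D\setminus\Omega$.

*Large real $\lambda$.* Let $t>1$ and let $S$ be smooth on $\mathbb R^D$. Near a point $x_0\in\partial\Omega$, the function $\mathbf 1_\Omega Q^tS$ is $O(|x-x_0|^t)$. Hence it is $C^1$ on $\mathbb R^D$, with
$$\partial_i(\mathbf 1_\Omega Q^tS)=\mathbf 1_\Omega Q^{t-1}(tS\,\partial_iQ+Q\,\partial_iS).\tag{1}$$
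For real $\lambda>k+1$, it follows that $x^\alpha\varphi_\lambda$ is $C^k$ on $\mathbb R^D$ and supported in the cube. Integration by parts then has no boundary terms and gives
$$(\mathrm i\pi)^{|\gamma|}\,j^\gamma\,\widehat{x^\alpha\varphi_\lambda}(j)=\big\langle\partial^\gamma(x^\alpha\varphi_\lambda),e_j\big\rangle .$$
So $R_k(\varphi_\lambda)$ is at most the dimension of the span of the functions $\partial^\gamma(x^\alpha\varphi_\lambda)$ with $|\alpha|,|\gamma|\le k$.

Consider terms of the form
$$\mathbf 1_\Omega\,Q^t\,e^w\,P(x)\,(\partial^\nu\rho)(y(x)),\tag{2}$$
where $P$ is a polynomial and $\nu$ is a multi-index in $q$ variables. The function $x^\alpha\varphi_\lambda$ is such a term, with $t=\lambda$, $\nu=0$ and $\deg P\le k+s$.

By (1), a differentiation turns a term (2) into a sum of such terms. It lowers $t$ by one, raises $|\nu|$ by at most one, and raises $\deg P$ by at most $\deg Q+s\le2(s+D)$. We can also lower $t$ by one by moving a factor $Q$ into $P$, within the same degree bound.

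Therefore each $\partial^\gamma(x^\alpha\varphi_\lambda)$ is a sum of terms (2) with $t=\lambda-k$, $|\nu|\le k$ and
$$\deg P+1\le k+s+2k(s+D)+1\le4(s+D)k.$$
These terms span a space of dimension at most $(k+1)^q(4(s+D)k)^D\le R^*$.

*Continuation to $\lambda=0$.* The entries of $H_k(\varphi_\lambda)$ are holomorphic on $\operatorname{Re}\lambda>0$. Every minor of order $R^*+1$ vanishes for real $\lambda>k+1$, hence on the whole half-plane. As $\lambda\downarrow0$, we have $\varphi_\lambda\to\varphi$ in $L^1(\mu)$ by dominated convergence. Closedness finishes the proof. ∎

### B.3 From Rank to Fourier Coefficients

**Lemma 2.** Let $m\ge1$ and $k=24Dm$. Every $g\in L^2(\mu)$ satisfies
$$\sum_{j\in\Gamma_m}|\hat g(j)|\le40^D\,\big(R_k(g)/m^D\big)^{1/2}\,\|g\|.$$

*Proof.* Denote the left side by $S$ and put $R=R_k(g)$. We may assume $g\ne0$, so that $R\ge1$.

Let $\mathcal I=\{0,\dots,m-1\}^D$. The sets $\Gamma_m-a$ for $a\in\mathcal I$ are disjoint, since they lie in different residue classes modulo $m$. Their union $\mathcal J$ is contained in $[-2m^2,2m^2]^D$.

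*Step 1: polynomials in $x$.* For $a\in\mathcal I$, let $p_a(x)=\sum_{l<k}(-\mathrm i\pi a\cdot x)^l/l!$. On the cube,
$$|p_a-e_{-a}|\le\frac{(\pi Dm)^k}{k!}\le\Big(\frac{e\pi}{24}\Big)^k\le e^{-k}=:\delta .$$
We have $\widehat{e_{-a}g}(j)=\hat g(j+a)$ and $|\Gamma_m|\le(3m)^D$. The Cauchy–Schwarz and Bessel inequalities give
$$\sum_{j\in\Gamma_m-a}|\widehat{p_ag}(j)|\ge S-(3m)^{D/2}\delta\|g\|.\tag{3}$$

*Step 2: polynomials in $j$.* Let $\theta(t)=\arccos(t/(2m^2))$. For $b\in\mathcal I$ and $j\in\mathcal J$, put
$$\tau_b(j)=\prod_{i=1}^D\cos\big(b_i\theta(j_i)\big).$$
This is a product of Chebyshev polynomials. It is a polynomial in $j$ of degree at most $Dm\le k$, and $|\tau_b|\le1$ on $\mathcal J$.

For every $u$, we have $\cos^2u+\cos^22u=4\cos^4u-3\cos^2u+1\ge7/16$. Hence, for every $\theta$,
$$\sum_{0\le l<m}\cos^2l\theta\ge\frac12\sum_{0\le l<m/2}\big(\cos^2l\theta+\cos^22l\theta\big)\ge\frac m{10}.$$
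Taking the product over the coordinates gives
$$\sum_{b\in\mathcal I}\tau_b(j)^2\ge(m/10)^D.\tag{4}$$

*Step 3: a matrix of small rank.* Define
$$T_{(a,b),\,j}=\tau_b(j)\,\widehat{p_ag}(j),\qquad a,b\in\mathcal I,\quad j\in\mathcal J.$$
Each row of $T$ is a linear combination of rows of $H_k(g)$ restricted to $\mathcal J$. So $T$ has rank at most $R$. By Bessel's inequality, each of its $m^{2D}$ rows has norm at most $(1+\delta)\|g\|$. Thus
$$\|T\|_*\le\sqrt R\,\|T\|_F\le\sqrt R\,m^D(1+\delta)\|g\|.\tag{5}$$

*Step 4: a dual matrix.* For $j\in\Gamma_m-a$, choose $\zeta_j$ of modulus one with $\zeta_j\widehat{p_ag}(j)=|\widehat{p_ag}(j)|$. Define
$$Z_{(a,b),\,j}=\begin{cases}\zeta_j\tau_b(j)&\text{if }j\in\Gamma_m-a,\\0&\text{otherwise.}\end{cases}$$
This matrix is block diagonal, with one block for each $a$. Up to the unimodular column factors, block $a$ is the Kronecker product of the $D$ matrices
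$$V_i=\big(\cos(l\,\theta(mr-a_i))\big)_{0\le l<m,\ |r|\le m}.$$
The angles $\theta(mr-a_i)$ lie in $[0,\pi]$. They are $1/(2m)$-separated, because $|\arccos'|\ge1$. Writing the cosine as the mean of two exponentials, (F1) gives $\|V_i\|_{\mathrm{op}}^2\le m+4\pi m\le14m$. Therefore
$$\|Z\|_{\mathrm{op}}\le(14m)^{D/2}.\tag{6}$$

*Step 5: pairing.* By (3) and (4),
$$\operatorname{tr}(TZ^\top)=\sum_{a\in\mathcal I}\ \sum_{j\in\Gamma_m-a}|\widehat{p_ag}(j)|\sum_{b\in\mathcal I}\tau_b(j)^2\ge m^D\Big(\frac m{10}\Big)^D\Big(S-(3m)^{D/2}\delta\|g\|\Big).$$
On the other hand, $|\operatorname{tr}(TZ^\top)|\le\|T\|_*\|Z\|_{\mathrm{op}}$. With (5) and (6), we obtain
$$S\le\Big[(10\sqrt{14})^D(1+\delta)\sqrt{R/m^D}+(3m)^{D/2}\delta\Big]\|g\|.$$
Since $\delta=e^{-24Dm}$, we have $(3m)^{D/2}\delta\le m^{-D/2}\le\sqrt{R/m^D}$. Finally, $(10\sqrt{14})^D(1+\delta)+1\le40^D$. ∎

### B.4 Proof of Theorem 1

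Let $k=24Dm$. Subadditivity and Lemma 1 give
$$R_k(g)\le M(48Dm)^q\big(96D(s+D)m\big)^D.$$
We insert this in Lemma 2 and square. The claim follows from $q\le D$ and $40^2\cdot48\cdot96<10^7$. ∎

## C. Proof of Theorem 2

Let $v(\theta)=e^{\mathrm im\sin\theta}$ and $F(x)=\prod_iv(2\pi mx_i)$, so that $f_m=\operatorname{Re}F$. The spectrum of $F$ lies in $2m\mathbb Z^D$. Let $\Pi$ be the orthogonal projection onto the frequencies in $\Gamma_{2m}$. It commutes with complex conjugation.

For $|r|>2m$, (F3) gives $J_r(m)^2\le(e/4)^{2|r|}\le2^{-|r|}$. Since $\sum_rJ_r(m)^2=1$,
$$\|F-\Pi F\|^2\le D\sum_{|r|>2m}J_r(m)^2\le2D\,4^{-m}.\tag{7}$$

**Upper bound.** Group the Fourier terms of $\Pi f_m$ by the last $D-q$ coordinates of the frequency. Each of the $(4m+1)^{D-q}$ groups is a plane wave times a function of $x_1,\dots,x_q$, which is an atom of type $(1,q)$. The error is bounded by (7).

**Lower bound.** The assumption forces $m\ge\Lambda$, so (7) gives $\|F-\Pi F\|\le1/12$.

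Put $\eta=1/(144D)$, $v_0=v\,\mathbf 1_{\{|\sin\theta|\ge\eta\}}$ and $F_0(x)=\prod_iv_0(2\pi mx_i)$. The set $\{|\sin\theta|<\eta\}$ occupies a fraction $\frac2\pi\arcsin\eta\le\eta$ of a period. Hence $\|F-F_0\|\le\sqrt{D\eta}=1/12$.

Within a period, the support of $v_0$ consists of two intervals. On each, the phase $m\sin\theta-r\theta$ has second derivative at least $m\eta$ in modulus. By (F2), every Fourier coefficient of $v_0$ has modulus at most $\frac{16}{2\pi}(m\eta)^{-1/2}\le36\sqrt{D/m}$. So $|\hat F_0(j)|^2\le(1296D/m)^D$ for all $j$.

Let $g\in\Sigma_M(s,q)$. Theorem 1, applied with $2m$ in place of $m$, yields
$$|\langle g,\Pi F_0\rangle|^2\le\Big(\frac{1296D}m\Big)^D\big(10^7D^2(s+D)\big)^DM(2m)^q\|g\|^2\le\Big(\frac{2592}{10^6}\Big)^D\|g\|^2\le\frac{\|g\|^2}{144}.$$
The decomposition $F=\Pi F_0+\Pi(F-F_0)+(F-\Pi F)$ now gives $|\langle g,F\rangle|\le\|g\|/4$. The class $\Sigma_M(s,q)$ is closed under conjugation, so the same bound holds for $\bar F$, and hence for $f_m$. Therefore
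$$\|f_m-g\|^2\ge\|f_m\|^2-\tfrac12\|g\|+\|g\|^2\ge\|f_m\|^2-\tfrac1{16}.$$

It remains to bound $\|f_m\|^2=\frac12\big(1+J_0(2m)^D\big)$. Splitting the period as above gives $|J_0(2m)|\le\eta+36\sqrt{D/m}\le1/2$. So $\|f_m\|^2\ge1/4$, and $\|f_m-g\|^2\ge3/16>1/9$. ∎

## D. Proofs of Proposition 1, Theorem 3 and the Corollaries

**Proof of Proposition 1.** We absorb the final bias into the first summand.

(a) Each summand is a continuous function of the $C$ linear forms in its first layer.

(b) Call a unit *on* at $x$ if its pre-activation is positive. Once the on/off pattern of a block is fixed, all pre-activations and the output are affine in $x$. The set of inputs with that pattern is then described by $CL$ affine inequalities. Up to a null set, a non-strict inequality can be made strict, unless its affine function is identically zero, in which case we drop it. So each pattern contributes one atom of type $(CL,0)$.

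There are at most $2^{CL}$ patterns. Moreover, $C$ affine functions on $\mathbb R^D$ have at most $\sum_{i\le D}\binom Ci\le(C+1)^D$ on/off patterns. Applying this layer by layer gives the bound $(C+1)^{DL}$. ∎

**Proof of Theorem 3.** For $\omega\ge1$ and any $\theta$,
$$t\mapsto\tfrac12\omega^{-\beta}\cos(\omega t+\theta)\quad\text{belongs to }\mathcal H^\beta.\tag{8}$$
Indeed, its derivatives up to order $\ell$ are bounded by $1/2$. The increment of its $\ell$-th derivative is at most $\frac12\omega^{\ell-\beta}\min\{2,\omega|t-t'|\}\le|t-t'|^{\beta-\ell}$.

Let $m=\lceil(\Lambda^DM)^{1/(D-q)}\rceil$ and $\omega=2Dm(2\pi m)^\beta$. Take
$$h_0(t)=\tfrac12\omega^{-\beta}\cos\omega t,\qquad h_i(t)=\tfrac12(2\pi m)^{-\beta}\sin(2\pi mt)\quad(1\le i\le D).$$
The corresponding element of $\mathcal A^\beta$ is $f^\circ=\frac12\omega^{-\beta}f_m$. Since $\Sigma_M(s,q)$ is invariant under scalar multiplication, Theorem 2 shows that its distance from $f^\circ$ is at least $\omega^{-\beta}/6\ge cm^{-\beta(\beta+1)}$. Finally, $m\le2(\Lambda^DM)^{1/(D-q)}$ and $\Lambda\le2\cdot10^{13}D^4s$. ∎

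**Proof of the corollaries.** Part 1 of Corollary 1 follows from Proposition 1(a) and Theorem 3. Proposition 1(b) gives
$$E\ge c\big((CL)^DPM\big)^{-\beta(\beta+1)/D}.$$
Part 2 follows from $CL\le(C+1)^L$ and $P\le(C+1)^{DL}$. Part 3 follows from $P\le2^{CL}\le M^\kappa$. For Corollary 2, take $f^\circ$ from Theorem 3; the bound then holds for every realization of the sample. ∎

## E. Proof of Theorem 4

Implied constants may depend on $D$, $\beta$ and $\sigma$.

**Univariate approximation.** Every $h\in\mathcal H^\beta$ is within $O(M^{-\beta})$ in the sup norm of a univariate block-sparse FNN $\tilde h$ with $M$ blocks. The blocks have width $C_\beta$, depth $L_1=O(\log M)$ and parameters of size $O(M)$.

For $\beta\le2$, take the piecewise linear interpolant, with $C_\beta=L_1=1$. In general, this is the construction in Lemma 7 of Oono and Suzuki (2019). One sums $M$ products of a hat function and a Taylor polynomial, and computes each product within $M^{-\beta-1}$ by the constant-width multiplication network of Schmidt-Hieber (2020, Lemma A.2).

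After dividing by $1+\|h-\tilde h\|_\infty$, we may assume $|\tilde h|\le1$. As $h_0$ is 1-Lipschitz, the function
$$\tilde f(x)=\tilde h_0\Big(\frac1D\sum_{i=1}^D\tilde h_i(x_i)\Big)$$
satisfies $\|\tilde f\|_\infty\le1$ and $\|\tilde f-f^\circ\|_\infty=O(M^{-\beta})$.

**Realization by a CNN.** Let $C=\max\{5,C_\beta\}$, $L=D+L_1+1$ and $M'=(D+1)M$. Call a layer *pointwise* if $w_k=0$ for $k\ge2$. For each block of each $\tilde h_i$ with $1\le i\le D$, we use one residual block, built as follows.

1. The first layer computes the nonnegative signal $x+1$ from channel 1.
2. Of the next $D-1$ layers, $i-1$ shift this signal left by one position and the others copy it. Position 1 now holds $x_i+1$.
3. The next $L_1$ layers are pointwise and evaluate the block at $x_i$.
4. The last layer is pointwise. It writes the positive and negative parts of the weighted output to channels 2 and 3, and zero to the other channels.

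After these $DM$ residual blocks, the difference of channels 2 and 3 at position 1 equals $\sum_i\tilde h_i(x_i)$, up to a known additive constant.

We then use one residual block for each block of $\tilde h_0$, with pointwise layers only. Its first $D$ layers copy the nonnegative channels 2 and 3. The next $L_1$ layers evaluate the block at $\frac1D\sum_i\tilde h_i(x_i)$. The last layer writes the positive and negative parts of the weighted output to channels 4 and 5. The difference of these channels at position 1, minus the bias of $\tilde h_0$, is $\tilde f(x)$. All parameters are bounded by some $B_0=O(M)$ with $B_0\ge1$.

**Rescaling.** We use the homogeneity argument of Oono and Suzuki. Put $B^{(\mathrm{conv})}=1/(M'CK)$ and $t=B^{(\mathrm{conv})}/B_0$. Multiply every filter by $t$. Multiply the bias of the $l$-th layer by $t^l$ in the first $DM$ residual blocks, and by $t^{L+l}$ in the last $M$. Channels 2 and 3 are then scaled by $t^L$, and channels 4 and 5 by $t^{2L}$. The final functional restores the scale with $B^{(\mathrm{fc})}=t^{-2L}$, and $\log B^{(\mathrm{fc})}=O(\log^2M)$.

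**Estimation.** In this class, each convolutional layer is $(1/M')$-Lipschitz in the sup norm. It maps signals bounded by $R\ge1$ to signals bounded by $2R/M'\le R$. So all signals are bounded by $(1+2/M')^{M'}\le e^2$, and any run of consecutive residual blocks is $e$-Lipschitz.

Changing every parameter by at most $\delta$ within the class therefore changes the output by $O(MLB^{(\mathrm{fc})}\delta)$. There are $O(ML)$ parameters. For $M\asymp N^{1/(2\beta+1)}$, the sup-norm covering number $\mathcal N$ at radius $1/N$ of the networks bounded by 1 thus satisfies $\log\mathcal N=O(M\log^3N)$.

For ERM over a class of functions bounded by 1, Lemma 4 of Schmidt-Hieber (2020) gives
$$\mathbb E\|\hat f_N-f^\circ\|^2=O\Big(\inf_f\|f-f^\circ\|^2+\frac{1+\log\mathcal N}N\Big).$$
The right side is $O(M^{-2\beta}+MN^{-1}\log^3N)$, which is the stated rate. ∎

## F. Proof of Theorem 5

Fix a smooth nonzero function $\psi$ with $0\le\psi\le1$ and support in $(0,1)$. The functions $\psi_l(t)=\psi(n(t+1)/2-l)$ for $0\le l<n$ have disjoint supports. For independent uniform signs $\epsilon_{i,l}$, put $u_i=\sum_l\epsilon_{i,l}\psi_l$ and
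$$U(x)=\prod_{i=1}^D\sin u_i(x_i)=\sum_{l_1,\dots,l_D}\epsilon_{1,l_1}\cdots\epsilon_{D,l_D}\prod_{i=1}^D\sin\psi_{l_i}(x_i).$$
The $n^D$ products on the right are orthogonal. Each has norm $c_1n^{-D/2}$, where $c_1=(\int_0^1\sin^2\psi)^{D/2}\le1$. In particular, $\|U\|=c_1$.

We may assume that the centers of the covering balls are real and have norm at most 2. For each center $\varphi$, the variable $\langle U,\varphi\rangle$ is a polynomial of degree $D$ in the signs. By Bessel's inequality, its second moment is at most $4n^{-D}$. By (F4) with $p=H+1$, the expected maximum of $|\langle U,\varphi\rangle|$ over the centers is at most $2e(H/n)^{D/2}$. Adding the covering radius, we can fix signs such that
$$\sup_{\varphi\in\Phi}|\langle U,\varphi\rangle|\le7(H/n)^{D/2}.\tag{9}$$

For $\tau\in\{\pm1\}^D$, let $G_\tau(x)=\cos\big(\sum_i\tau_iu_i(x_i)-D\pi/2\big)$. Expanding the sines gives $U=2^{-D}\sum_\tau(\prod_i\tau_i)G_\tau$. Hence $|\langle G_\tau,U\rangle|\ge c_1^2$ for some $\tau$.

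For a small constant $c_2\le1$, the functions $h_i=c_2n^{-\beta}\tau_iu_i$ belong to $\mathcal H^\beta$. Applying (8) with $\omega=Dn^\beta/c_2$ shows that
$$f^\circ:=\tfrac12\omega^{-\beta}G_\tau=c_3n^{-\beta^2}G_\tau\in\mathcal A^\beta .$$
If $\|f^\circ-g\|\le\frac12c_1c_3n^{-\beta^2}$, then $|\langle g,U\rangle|\ge\frac12c_1^2c_3n^{-\beta^2}$. By (9), the left side is at most $7(H/n)^{D/2}\sum_i|a_i|$. This proves the theorem. ∎
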